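# Four scaling laws for basis pursuit on weakly coupled logistic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira, Roque dos Santos and van Strien reconstruct a network of $N$ chaotic maps with $s$-sparse equations from a time series of length $O(s^2\ln N)$. They run basis pursuit in a polynomial library adapted to the invariant measure with accuracy $O(1/s)$. We determine the cost of an imperfect or absent adaptation for fully chaotic logistic maps on any graph, with coupling polynomially small in $N$. The length needed to recover all $s$-sparse vectors, $2\le s\le N$, is of exact order $D\ln(eN^2/D)$. Away from critical values, $D$ is given explicitly by the means of the basis functions. For quadratic monomials, placing the states in $[-\frac12,\frac12]$, $[0,1]$, $[1,2]$ or $[2,3]$ gives $D=s$, $s^2$, $sN$ or $N^2$, respectively. The transitions occur when the mean state crosses $\sqrt2-1$, $1$ and $\sqrt2+1$. The lower bounds also hold at any coupling strength if half of the nodes are autonomous.

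## 1. Introduction

The links of a dynamical network usually have to be inferred from recordings of its nodes. A standard approach expands the equation of each node in a library of polynomials and selects the representation of the data with the least $\ell_1$ norm. This is basis pursuit (BP). For independent samples and an orthonormal library, a number of samples linear in the sparsity $s$, up to logarithms, is enough [KG11, STW18]; see [HSTW18] for dependent data. For a single trajectory of a mixing network, Pereira, Roque dos Santos and van Strien [PRS23] introduced Ergodic Basis Pursuit (EBP), which orthonormalizes the library with respect to a product measure $\nu$. Their guarantee asks for $O(s^2\ln N)$ time steps and for $\nu$ to be within $O(1/s)$ of the physical measure. In their simulations, BP with monomials needs a length that grows linearly with $N$.

These results do not say how accurate $\nu$ really has to be, or how much the adaptation gains. Poorly matched libraries are observed to be ill-conditioned [NRP21, FMJ26], and sparse interaction models are known to depend on the origin of the coordinates [HZ14]. Near linear dependencies are also known to defeat $\ell_1$ methods for fixed and Gaussian designs [vdG18, KKMR21]. We know of no earlier lower bound for network libraries beyond the order $s\ln N$ that holds for every matrix [FPRU10].

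Here we answer both questions, up to constant factors, for logistic maps whose coupling is polynomially small in $N$. As the means of the basis functions grow, the required length passes through the orders
$$s\ln N,\qquad s^2\ln(eN/s),\qquad sN\ln(eN/s),\qquad N^2 .$$
The last three laws and their thresholds are the main result. They arise because averages of pair terms can imitate the true terms of an equation at a lower $\ell_1$ cost. In the last regime, sparsity saves no more than a constant factor over solving the full linear system.

## 2. Dynamics on the network

Let $M=[-1,1]$ and $f(x)=2x^2-1$. In the coordinate $u=(1-x)/2$ this is the logistic map $4u(1-u)$. It preserves the arcsine law $\varrho$, and we put $\mu=\varrho^N$. The network evolves by
$$x_i(t+1)=F_i(x(t))=f_i(x_i(t))+\alpha\sum_{j=1}^N A_{ij}h_{ij}(x_i(t),x_j(t)),\qquad i\in[N]. \tag{1}$$
We work under the following assumptions.

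*(i) Network library.* Fix $r\ge2$ and real polynomials $P_1,\dots,P_r$ with $\deg P_p=p$. Let $\mathcal V=\{(p,q):p,q\ge1,\ p+q\le r\}$ and
$$\mathcal L=\{1\}\cup\{P_p(x_j):j\in[N],\ p\in[r]\}\cup\{P_p(x_j)P_q(x_l):j<l,\ (p,q)\in\mathcal V\}.$$
Its cardinality $m$ lies between $N^2/2$ and $r^2N^2$. Monomials in any affine coordinate give such a library. So does the adapted library $\mathcal L_\nu$ of EBP for $\nu=\nu_1^N$, where the $P_p$ are the orthonormal polynomials of $\nu_1$ [PRS23].

*(ii) Sparse equations.* Each $F_i$ lies in the span of $\mathcal L$. We study coefficient vectors with at most $s$ nonzero entries, where $2\le s\le N$.

*(iii) Weak coupling.* The functions $\Delta_i(x)=F_i(x)-f(x_i)$ satisfy $|\Delta_i|+\sum_j|\partial_j\Delta_i|\le N^{-30}$ on $M^N$. The graph is arbitrary. The exponent has not been optimized.

*(iv) Typical initial condition.* The state $x(0)$ has law $\mu$.

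For the lower bounds, (iii) can be replaced by:

*(iii′) Autonomous nodes.* At least $N/2$ nodes satisfy $F_j(x)=f(x_j)$. The other equations, including their coupling strength, are arbitrary.

We make no mixing assumption on the coupled network.

## 3. Reconstruction problem

Let $\Phi$ be the $n\times m$ matrix with entries $\phi(x(t))$, for $0\le t<n$ and $\phi\in\mathcal L$. If $c$ is the coefficient vector of $F_i$, the observed values $x_i(1),\dots,x_i(n)$ form the vector $\Phi c$. The reconstruction solves
$$\min_{u\in\mathbb R^m}\|u\|_1\quad\text{subject to}\quad\Phi u=\Phi c. \tag{2}$$
This is classical BP when the $P_p$ are monomials, and EBP when $\mathcal L=\mathcal L_\nu$.

The *minimum length* $n_0$ is the least $n$ such that every $s$-sparse $c$ is the unique minimizer of (2). This is the property guaranteed in [PRS23, Theorem 6]. It persists when $n$ increases.

## 4. Main results: informal statements

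### 4.1 The bias of the library selects the scaling law

Call $b_p=\int P_p\,d\varrho$ the *biases* of the library, and set
$$\beta_1=\max_{(p,q)\in\mathcal V}\big(|b_p|+|b_q|+|b_pb_q|\big),\qquad \beta_2=\max_{p<r}|b_p|,$$
$$\beta_3=\min_{u\in\mathbb R^{r-1}}\max\Big\{\|u\|_\infty,\ \max_{(p,q)\in\mathcal V}|b_qu_p+b_pu_q-b_pb_q|\Big\}.$$
If $\beta_1<1$ then $\beta_2<1$. If $\beta_2<1$ then $\beta_3<1$, as the choice $u_p=b_p$ shows. The library is *noncritical* if none of $\beta_1,\beta_2,\beta_3,|b_r|$ equals $1$. It then belongs to exactly one of four regimes.

| Regime | Condition | Condition for $r=2$ | $D_0$ |
|---|---|---|---|
| I | $\beta_1<1$ | $\lvert b_1\rvert<\sqrt2-1$ | $s$ |
| II | $\beta_2<1<\beta_1$ | $\sqrt2-1<\lvert b_1\rvert<1$ | $s^2$ |
| III | $\beta_3<1<\beta_2$ | $1<\lvert b_1\rvert<\sqrt2+1$ | $sN$ |
| IV | $1<\beta_3$ | $\sqrt2+1<\lvert b_1\rvert$ | $N^2$ |

Put $D=D_0$ if $|b_r|<1$, and $D=\max\{D_0,N\}$ if $|b_r|>1$. Finally let
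$$H(D)=D\ln(eN^2/D).$$

> **Theorems 1 and 2 (Four scaling laws).** Under (i)–(iv), for a noncritical library and large $N$, the minimum length $n_0$ lies between two constant multiples of $H(D)$ with probability as close to one as desired.

The number $D$ plays the role of the effective sparsity in the theory of the Lasso [vdG18].

### 4.2 Mean fields imitate the true terms

For $r=2$, one identity explains all three thresholds. Write $b=b_1$, and let $m_I$ be the average of $P_1(x_j)$ over a set of nodes $I$. For disjoint $I$ and $J$, the polynomial
$$(m_I-b)(m_J-b)=m_Im_J-b\,m_I-b\,m_J+b^2$$
has size $(|I||J|)^{-1/2}$ along the trajectory. Add a small multiple of it to an equation, with the sign that shrinks the constant term. The $\ell_1$ norm then changes at the rate
$$1\pm|b|\pm|b|-b^2 .$$
A minus sign is available when the corresponding set consists of true neighbors with suitable signs, which limits its size to $s$. Otherwise the set may have size of order $N$.

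With two, one or no minus signs, the rate becomes negative at $|b|=\sqrt2-1$, $1$ or $\sqrt2+1$. The product $|I||J|$ is then of order $s^2$, $sN$ or $N^2$. The main work is to show that other pair terms absorb the residual cheaply as long as $n\ll H(|I||J|)$.

### 4.3 Consequences for EBP and BP

Under (i)–(iv), the table gives the following.

- **A fixed accuracy is enough.** If all $|b_p|<\sqrt2-1$, EBP is in regime I and $n_0\asymp s\ln N$. Each $|b_p|$ is at most the distance $\zeta$ between $\mu$ and $\nu$ used in [PRS23]. So in this model their requirement $\zeta=O(1/s)$ relaxes to $\zeta<\sqrt2-1$. The bound on $|b_1|$ cannot be raised.

- **The quadratic law occurs.** If $\nu_1$ is uniform on $M$, the $P_p$ are normalized Legendre polynomials. The odd biases vanish, and $b_{2k}=\sqrt{4k+1}\binom{2k}{k}^216^{-k}<1$. Since $b_2=\sqrt5/4$, EBP is in regime I for $r\le3$ and in regime II for $r\ge4$.

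- **Classical BP on $[0,1]$ has the rate announced for EBP.** For monomials in $u=(1-x)/2$ we have $b_p=\binom{2p}p4^{-p}$, so $\beta_1=5/4$ and $\beta_2=1/2$. Hence $n_0\asymp s^2\ln(eN/s)$ for every $r$.

- **The origin matters.** Quadratic monomials in $b+x/2$ have $b_1=b$ and $b_2=b^2+1/8$. The state intervals $[-\frac12,\frac12]$, $[0,1]$, $[1,2]$ and $[2,3]$ give regimes I, II, III and IV, with $D=D_0$.

The upper bound in the third item has a counterpart for arbitrary dynamics.

> **Theorem 3 (BP inherits the guarantee of EBP).** Let $\nu=\nu_1^N$, where $\nu_1$ has a density supported in $[-1,1]$. If the adapted library matrix satisfies the restricted isometry property at an order that is a large multiple of $s^2$, then BP with monomials recovers all $s$-sparse vectors.

For fixed $s$ and such $\nu$, logarithmic restricted isometry bounds for EBP therefore give logarithmic bounds for BP. This suggests that the linear growth in the simulations of [PRS23] is a finite-size effect. Their parameters lie outside (iii), so we do not prove this for those simulations.

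**Remark 1 (Regular and scale-free networks).** For bounded $s$ and $|b_r|<1$, the four laws read $\ln N$, $\ln N$, $N\ln N$ and $N^2$. At the sparsity $s\asymp\sqrt N$ of a Barabási–Albert hub, they read $\sqrt N\ln N$, $N\ln N$, $N^{3/2}\ln N$ and $N^2$.

## 5. Mathematical analysis and preliminaries

The letters $C$ and $\kappa$ denote positive constants that depend only on $P_1,\dots,P_r$ and may change from line to line. For $g\in\operatorname{span}\mathcal L$, we write $\|g\|_{\mathcal L}$ for the $\ell_1$ norm of its coefficient vector. On $M^N$ we have
$$|g(x)|\le C\|g\|_{\mathcal L},\qquad |g(x)-g(x')|\le C\|g\|_{\mathcal L}\|x-x'\|_\infty. \tag{3}$$

### 5.1 Sparse recovery and concentration

**Proposition 1 (Null space property [FR13, Chapter 4]).** *Every $s$-sparse $c$ is the unique minimizer of (2) if and only if $\|v_S\|_1<\|v_{S^c}\|_1$ for all nonzero $v\in\ker\Phi$ and all $|S|\le s$.*

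**Proposition 2 ([FPRU10], [FR13, Theorem 10.11]).** *For any $n\times m$ matrix, if every $2k$-sparse $c$ is the unique minimizer of (2), then $n\ge k\ln(m/(4k))/\ln9$.*

**Proposition 3 ([RV13, Theorem 2.1]).** *Let $B$ be a linear map between Euclidean spaces and $\epsilon$ a vector of independent uniform signs. For $u>0$,*
$$\mathbb P\big(\|B\epsilon\|_2>\|B\|_{HS}+u\big)\le2\exp(-\kappa u^2/\|B\|^2).$$

### 5.2 The uncoupled orbit read backwards

Let $\xi(t)$ be the uncoupled orbit: $\xi(0)$ has law $\mu$ and $\xi_j(t+1)=f(\xi_j(t))$. Its nodes are independent. Let $\mathcal F_t=\sigma(\xi(u):u\ge t)$, and fix an integer $\tau$ with $2^\tau>4r$.

**Lemma 1.**

1. *Given $\mathcal F_{t+1}$, the moduli $|\xi_j(t)|$ are determined, and the signs are independent and uniform.*
2. *Given $\mathcal F_{t+\tau}$, the coordinates of $\xi(t)$ are independent. Any polynomial of degree at most $4r$ in each variable has conditional mean equal to its $\mu$-integral.*

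*Proof.* Write $\xi_j(t)=\cos(2^t\vartheta_j)$ with independent uniform angles $\vartheta_j$. Given the angles $k$ steps later, the angles at time $t$ are independent and uniform on cosets of $2\pi2^{-k}\mathbb Z$. The resulting law of $\xi_j(t)$ depends only on $\xi_j(t+k)$. Taking $k=1$ gives item 1. For item 2, a trigonometric polynomial of degree less than $2^\tau$ has the same average over such a coset, with $k=\tau$, as over the circle. ∎

### 5.3 The centered library

Put $y_{jp}=P_p(x_j)-b_p$. The *centered library* consists of $1$, the $y_{jp}$, and the products $y_{jp}y_{lq}$ with $j<l$ and $(p,q)\in\mathcal V$. It is another basis of $\operatorname{span}\mathcal L$.

**Lemma 2.** *If $g$ has coefficient vector $w$ in the centered library, then*
$$\|w\|_1\le C\|g\|_{\mathcal L},\qquad \kappa\|w\|_2\le\|g\|_{L^2(\mu)}\le\|g\|_{L^4(\mu)}\le C\|w\|_2 .$$

*Proof.* Each element of $\mathcal L$ is a bounded combination of at most four centered functions, which gives the first bound. Centered functions that involve different sets of nodes are orthogonal. Those that involve the same set form one of three fixed linearly independent families. This gives the lower $L^2$ bound.

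For martingale differences, the inequalities of Burkholder and Minkowski give $\|\sum Z_l\|_4^2\le C\sum\|Z_l\|_4^2$. Write $g-\int g\,d\mu=\sum_l\sum_qy_{lq}G_{lq}$, where $G_{lq}$ is an affine function of the $y_{jp}$ with $j<l$. Apply the inequality to the sum over $l$, and then to each $G_{lq}$. ∎

### 5.4 Shadowing

**Lemma 3.** *Under (iii) and (iv), for large $N$, the orbits $x(t)$ and $\xi(t)$ can be realized on one probability space so that, with probability at least $1-C/N$,*
$$x(t)\in M^N\quad\text{and}\quad\|x(t)-\xi(t)\|_\infty\le N^{-10}\qquad\text{for }0\le t\le N^3. \tag{4}$$

*Proof.* Use the coordinates $x_j=\cos\pi\theta_j$, with $\theta\in[0,1]^N$. Then $\mu$ becomes Lebesgue measure, and the uncoupled map becomes a product $T$ of tent maps. Let $\eta=N^{-5}$. Let $G_\eta$ be the set of points whose coordinates are all at distance at least $\eta$ from $\{0,\frac12,1\}$.

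On $G_\eta$ we have $1-|f(x_j)|\ge8\eta^2$, so the first two derivatives of $\arccos$ are $O(\eta^{-3})$ between $f(x_j)$ and $F_j(x)$. Hence $F$ takes the form $T+E$ on $G_\eta$, with
$$\|E\|_\infty+\|\mathrm dE\|_{\infty\to\infty}\le\varepsilon:=CN^{-15}.$$

Let $\Omega$ be the set of points whose $T$-orbit $\theta^0(t)$ stays in $G_{2\eta}$ for $0\le t\le N^3$. Its complement has measure at most $8\eta N(N^3+1)\le16/N$. For such an orbit, set $\theta(N^3)=\theta^0(N^3)$. Going backwards, let $\theta(t)$ be the fixed point of
$$\theta\mapsto\theta^0(t)+\Lambda_t^{-1}\big(\theta(t+1)-\theta^0(t+1)-E(\theta)\big),\qquad\Lambda_t=\mathrm dT(\theta^0(t)).$$
The matrix $\Lambda_t$ is diagonal with entries $\pm2$. By induction, this map is a contraction of the sup-norm ball of radius $\varepsilon$ around $\theta^0(t)$. So $\theta(t)$ is an orbit of $T+E$ within $\varepsilon$ of $\theta^0(t)$, which gives (4).

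It remains to correct the law of $\theta(0)$. The map $\theta^0(0)\mapsto\theta(0)$ is injective on $\Omega$, because $\theta(0)$ determines the itinerary and the endpoint that the two orbits share. It is piecewise $C^1$, with Jacobian
$$\prod_{t<N^3}\frac{|\det\Lambda_t|}{|\det(\Lambda_t+\mathrm dE(\theta(t)))|}=1+O(N^4\varepsilon).$$
Extend it by the identity outside $\Omega$. The law of $\theta(0)$ is then within $C/N$ of Lebesgue measure in total variation. Modifying $\theta(0)$ on an event of probability at most $C/N$ makes it exactly uniform. ∎

## 6. Pair terms interpolate small residuals

In this section $N$ is large, $d=\lfloor N/8\rfloor$ and $1\le n\le d^2/100$. Fix a set $V$ of $4d$ nodes, split into sets $I_1,J_1,I_2,J_2$ of size $d$.

**Proposition 4 (Cheap interpolation).** *There is an event $\mathcal E$ of probability at least $1-e^{-\kappa N}$ on which every $\rho\in\mathbb R^n$ has an interpolant $Q_\rho\in\operatorname{span}\mathcal L$, with $Q_\rho(\xi(t))=\rho_t$ for $0\le t<n$. For each fixed $\rho$,*
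$$\mathbb E\big[1_{\mathcal E}\|Q_\rho\|_{\mathcal L}\big]\le C\Big(\|\rho\|_\infty+\frac{\|\rho\|_2}{\sqrt{\ln(d^2/n)}}\Big).$$
*Both $\mathcal E$ and $Q_\rho$ depend on the orbit only through the nodes of $V$.*

This is a version, for one vector at a time, of the quotient property of Gaussian matrices [Woj10]. Here neither the rows nor the columns are independent. We first prove a bound without the logarithm, and then gain the logarithm with a Riesz product. The interpolants have the form $\sum z_{jl}x_jx_l$, whose $\mathcal L$-norm is at most $C\|z\|_1$.

### 6.1 Exact interpolation

Let $X_t=(\xi_j(t)\xi_l(t))_{j\in I_1,\,l\in J_1}\in\mathbb R^{d^2}$.

**Lemma 4.** *There is an event $\mathcal E$, determined by the nodes of $I_1\cup J_1$ and of probability at least $1-e^{-\kappa N}$, on which the system $\langle X_t,z\rangle=\rho_t$, $0\le t<n$, has a solution $z(\rho)$ for every $\rho$. Moreover $\mathbb E[1_{\mathcal E}\|z(\rho)\|_1^2]\le18\|\rho\|_2^2$.*

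*Proof.* Let $\Pi_t$ be the orthogonal projection onto the span of $X_{t+1},\dots,X_{n-1}$. It is $\mathcal F_{t+1}$-measurable. Put $\delta_t=\|X_t-\Pi_tX_t\|_2$.

Since $\int x^2d\varrho=\frac12$, Hoeffding's inequality gives $\|X_t\|_2\ge d/3$ outside probability $2e^{-\kappa d}$. We bound $\Pi_tX_t$ one tensor factor at a time, as in [Ver20]. For $a\in\mathbb R^d$, let $B(a)$ be the map $a'\mapsto\Pi_t(a'\otimes a)$. Then
$$\|B(a)\|\le\|a\|_2,\qquad\|B(a)\|_{HS}\le\sqrt d\,\|a\|_2,\qquad\sum_l\|B(e_l)\|_{HS}^2=\operatorname{tr}\Pi_t\le n .$$
Condition on $\mathcal F_{t+1}$ and use Lemma 1.1. The moduli are at most one, so they only decrease these norms. Proposition 3, applied to the signs in $J_1$ and then to those in $I_1$, gives
$$\|B(\xi_{J_1}(t))\|_{HS}\le\sqrt n+\frac d{20},\qquad\|\Pi_tX_t\|_2\le\sqrt n+\frac d{10}\le\frac d5$$
outside probability $4e^{-\kappa d}$. When all these bounds hold, $\delta_t^2\ge d^2/9-d^2/25\ge d^2/15$.

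Let $\mathcal E_t=\{\delta_u^2\ge d^2/15\text{ for }t\le u<n\}\in\mathcal F_t$. By a union bound, $\mathcal E=\mathcal E_0$ has the stated probability. Put $z_n=0$, and on $\mathcal E_t$ define
$$z_t=z_{t+1}+\frac{\rho_t-\langle X_t,z_{t+1}\rangle}{\delta_t^2}\,(X_t-\Pi_tX_t).$$
The vector $z_t$ solves the equations with indices $t,\dots,n-1$, and the two summands are orthogonal.

Given $\mathcal F_{t+1}$, the entries of $X_t$ are centered and uncorrelated, with variance at most one. Therefore $R_t=\mathbb E[1_{\mathcal E_t}\|z_t\|_2^2]$ satisfies
$$R_t\le R_{t+1}+\frac{15}{d^2}\big(\rho_t^2+R_{t+1}\big).$$
Hence $R_0\le15e^{15n/d^2}\|\rho\|_2^2/d^2\le18\|\rho\|_2^2/d^2$. Take $z(\rho)=z_0$ and use $\|z_0\|_1\le d\|z_0\|_2$. ∎

### 6.2 Approximate interpolation by a Riesz product

The next construction adapts the classical proof of Sidon's theorem on lacunary series [Zyg59].

**Lemma 5.** *Suppose that $\|\rho\|_\infty\le1/5$ and $25\|\rho\|_2^2\le\ln(d^2/n)$. There are random coefficients $(z_{jl})_{j\in I_2,\,l\in J_2}$, determined by these nodes, such that*
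$$\mathbb E\|z\|_1=1,\qquad\mathbb E\sum_{t<n}\Big(\rho_t-\sum_{j,l}z_{jl}\xi_j(t)\xi_l(t)\Big)^2\le2 .$$

*Proof.* By Lemma 1.1, a product of values of $\xi_j$ has mean zero if its earliest time occurs exactly once. Combine this with $\xi_j(u)^2=(1+\xi_j(u+1))/2$. Induction on the size of a nonempty set of times $\mathcal T$ gives
$$\mathbb E\prod_{t\in\mathcal T}\xi_j(t)=0,\qquad
\mathbb E\Big[\xi_j(u)\prod_{t\in\mathcal T}\xi_j(t)\Big]=
\begin{cases}2^{-k}&\text{if }\mathcal T=\{u,\dots,u+k-1\},\\0&\text{if $\mathcal T$ is not of this form.}\end{cases} \tag{5}$$

Put $\rho_n=0$ and $a_t=4\rho_t/(1+\rho_{t+1})$, so that $|a_t|\le5|\rho_t|\le1$. Define
$$W_{jl}=\prod_{t<n}\big(1+a_t\xi_j(t)\xi_l(t)\big)\ge0,\qquad z_{jl}=W_{jl}/d^2 .$$
By (5), $\mathbb EW_{jl}=1$, and so $\mathbb E\|z\|_1=1$. Since $(1+ay)^2\le1+a^2+2ay$ for $|y|\le1$, (5) also gives
$$\mathbb EW_{jl}^2\le\prod_t(1+a_t^2)\le e^{25\|\rho\|_2^2}\le d^2/n .$$

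Let $Z_{jl}(u)=W_{jl}\xi_j(u)\xi_l(u)$. By (5), its mean is
$$\bar Z_u=\sum_{k=1}^{n-u}4^{-k}a_u\cdots a_{u+k-1}.$$
Thus $\bar Z_u=\frac{a_u}4(1+\bar Z_{u+1})$ with $\bar Z_n=0$. Our choice of $a_u$ gives $\bar Z_u=\rho_u$ exactly.

Averaging over node $l$ alone gives
$$\big|\mathbb E[Z_{jl}(u)\mid\xi_j]\big|\le\sum_k2^{-k}|a_u\cdots a_{u+k-1}|\le|a_u|,$$
and the same holds with $j$ and $l$ exchanged. So two of the variables $Z_{jl}(u)$ have covariance at most $a_u^2$ if they share exactly one node. They are independent if they share none. Consequently
$$\sum_{u<n}\operatorname{Var}\Big(d^{-2}\sum_{j,l}Z_{jl}(u)\Big)\le\frac{2\|a\|_2^2}d+\frac{n\,\mathbb EW_{jl}^2}{d^2}\le\frac{4\ln d}d+1\le2 .\qquad∎$$

*Proof of Proposition 4.* Let $\rho\ne0$, and divide it by $5\max\{\|\rho\|_\infty,\|\rho\|_2/\sqrt{\ln(d^2/n)}\}$. Apply Lemma 5. The remaining error is independent of the nodes of $I_1\cup J_1$. So Lemma 4 interpolates it on $\mathcal E$ at an expected $\ell_1$ cost of at most $\sqrt{18\cdot2}=6$. Add the two polynomials and undo the scaling. ∎

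## 7. Basis pursuit fails on short time series

**Theorem 1.** *Assume (i)–(iv), let the library be noncritical, and let $\lambda\in(0,1)$. There is $K_1>0$, depending only on $\lambda$ and $P_1,\dots,P_r$, such that the following holds for all large $N$ and all $2\le s\le N$.*

1. *[Minimum length] With probability at least $1-\lambda$, we have $n_0>K_1H(D)$.*
2. *[A prescribed equation is missed] Suppose that the library is in regime III or IV, or in regime II with $s\ge(\ln\ln N)^2$. There are a nonrandom set $S\subset\mathcal L$ with $|S|\le s$ and nonrandom signs $\sigma\in\{\pm1\}^S$ with the following property. With probability at least $1-\lambda$, for every $n\le K_1H(D_0)$, no vector $c$ with signs $\sigma$ or $-\sigma$ on $S$ minimizes (2). The set $S$ consists of the constant and of one-variable functions of distinct nodes. In regime IV, $S=\{1\}$.*
3. *[Any coupling strength] For $s\le N/2$, both statements hold with (iii′) in place of (iii).*

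Item 2 applies to true equations of (1). Take a node $i$ that does not occur in $S$ and whose map $f_i$ has a nonzero constant coefficient in $\mathcal L$. Let it receive links $h_{ij}=\pm P_p(x_j)$ from the nodes in $S$, with the prescribed signs. In regime IV, every equation with a nonzero constant coefficient is missed.

For $g$ with coefficient vector $v$ in $\mathcal L$, define its *gain*
$$\Gamma(g)=\sum_{\phi\in S}\sigma_\phi v_\phi-\|v_{S^c}\|_1 .$$
It is 1-Lipschitz with respect to $\|\cdot\|_{\mathcal L}$. If $c$ has signs $\pm\sigma$ on $S$, then for small $\eta>0$,
$$\|c\mp\eta v\|_1\le\|c\|_1-\eta\,\Gamma(g). \tag{6}$$
So it is enough to find a polynomial of positive gain that vanishes on the data. We construct one that nearly vanishes, and then correct it with Proposition 4.

### 7.1 Products of mean fields have positive gain

Let $U=[N]\setminus V$, so that $|U|\ge N/2$. Put $k=\lceil s/5\rceil$ and $Y_{I,p}=|I|^{-1}\sum_{j\in I}y_{jp}$.

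**Lemma 6.** *Consider any one of the following cases:*

- *(a) $\beta_1>1$, $s\ge3$ and $D_*=s^2$;*
- *(b) $\beta_2>1$ and $D_*=sN$;*
- *(c) $\beta_3>1$ and $D_*=N^2$;*
- *(d) $|b_r|>1$ and $D_*=N$.*

*There are a polynomial $g$ in the nodes of $U$, a set $J\subset U$, and $S,\sigma$ of the form described in Theorem 1.2, such that*
$$\Gamma(g)\ge\gamma,\qquad\|g\|_{\mathcal L}\le C,\qquad\int g^2d\mu\le\frac C{D_*},\qquad|g|\le C\max_p|Y_{J,p}|+\frac CN\ \text{ on }M^N.$$
*The constant $\gamma>0$ depends only on the biases. We have $|J|=k$ in case (a), and $|J|=\lfloor N/4\rfloor$ otherwise.*

*Proof.* In each case $\sigma$ is the sign of the coefficients of $g$ on $S$, chosen arbitrarily where they vanish. Let $I,J\subset U$ be disjoint, with $|I|=k$. The coefficients of $Y_{I,p}Y_{J,q}$ in $\mathcal L$ fall into four groups:

- the pair terms, of total modulus $1$;
- the terms $P_p(x_j)$ with $j\in I$, of total modulus $|b_q|$;
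- the terms $P_q(x_l)$ with $l\in J$, of total modulus $|b_p|$;
- the constant, of modulus $|b_pb_q|$.

(a) Take $g=Y_{I,p}Y_{J,q}$, where $(p,q)$ attains $\beta_1$. Let $S$ consist of the last three groups. Then $|S|=2k+1\le s$ and $\Gamma(g)=\beta_1-1$.

(b) Take $g=Y_{I,1}Y_{J,q}$, where $q<r$ and $|b_q|>1$. Let $S$ consist of the second and fourth groups. Then $|S|=k+1\le s$ and $\Gamma(g)=(1+|b_1|)(|b_q|-1)$.

(c) Define $G:\mathbb R^{r-1}\to\mathbb R^{\mathcal V}$ by $(Gu)_{pq}=b_qu_p+b_pu_q$. Then $\beta_3$ is the $\ell_\infty$ distance from the point $(0,(b_pb_q)_{pq})$ to the subspace $\{(u,Gu)\}$. The annihilator of this subspace is $\{(-G^Ta,a)\}$. By duality there is $a\in\mathbb R^{\mathcal V}$ with
$$\|a\|_1+\|G^Ta\|_1=1,\qquad\sum a_{pq}b_pb_q=\beta_3 .$$
Take $S=\{1\}$ and
$$g=\frac1{|J|(|J|-1)}\sum_{\substack{j,l\in J\\ j\ne l}}\ \sum_{(p,q)\in\mathcal V}a_{pq}\,y_{jp}y_{lq}=\sum a_{pq}Y_{J,p}Y_{J,q}+O(1/N).$$
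Its constant coefficient is $\beta_3$. Its one-variable terms have total modulus $\|G^Ta\|_1$, and its pair terms have total modulus at most $\|a\|_1$. So $\Gamma(g)\ge\beta_3-1$.

(d) Take $g=Y_{J,r}$ and $S=\{1\}$. Then $\Gamma(g)=|b_r|-1$.

In every case $g$ has $O(D_*)$ nonzero centered coefficients, each of size $O(1/D_*)$. Lemma 2 gives the $L^2$ bound. The other two bounds follow from the formulas for $g$. ∎

### 7.2 The residual is small along the orbit

**Lemma 7.** *There is a constant $C_\lambda$, and for each $\varepsilon>0$ an integer $s_0$, with the following property. Fix $K_1\in(0,\frac13]$ and let $n=\lfloor K_1H(D_*)\rfloor$. In case (a), assume $s\ge s_0$. For large $N$, with probability at least $1-\lambda/3$, the sets $I,J$ can be chosen so that*
$$\max_{t<n}|g(\xi(t))|\le\varepsilon,\qquad\sum_{t<n}g(\xi(t))^2\le C_\lambda\frac n{D_*}. \tag{7}$$
*The choice depends only on the nodes of $U$. Any fixed choice works, except in case (a) with $s<(\ln\ln N)^2$.*

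*Proof.* Lemma 1.2 and Hoeffding's inequality give, for large $N$,
$$\mathbb P\big(|g(\xi(t))|>\varepsilon\mid\mathcal F_{t+\tau}\big)\le\omega:=2r\,e^{-\kappa\varepsilon^2|J|}. \tag{8}$$
Outside the exceptional case, $n\omega\to0$ uniformly in $s$. A union bound and Markov's inequality then give (7).

Now consider case (a) with $s_0\le s<(\ln\ln N)^2$. Then $n/s^2\to\infty$ and $n/s^2\le\ln N$. Choose $s_0$ so large that $4\omega\tau\le1$ and $8\omega s^2\le1$ for all $s\ge s_0$.

Fix $I$ and $J$. We use the induction behind the Lovász local lemma. Let $\pi_t$ be the probability that $|g(\xi(u))|\le\varepsilon$ for all $t\le u<n$, so that $\pi_t=1$ for $t\ge n$. By (8),
$$\pi_t\ge\pi_{t+1}-\omega\pi_{t+\tau}.$$
Since $(1-2\omega)^\tau\ge\frac12$, backward induction gives $\pi_t\ge(1-2\omega)\pi_{t+1}$. Hence
$$\pi_0\ge e^{-4\omega n}\ge e^{-n/(2s^2)} .$$

Next, $g$ is bounded, so Lemma 1.2 gives
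$$\mathbb E\big[e^{g(\xi(t))^2}\mid\mathcal F_{t+\tau}\big]\le1+C\int g^2d\mu\le e^{C/s^2}.$$
Iterate this along each residue class modulo $\tau$, and combine the classes by Hölder's inequality. We obtain $\mathbb E\exp\big(\tau^{-1}\sum_{t<n}g(\xi(t))^2\big)\le e^{Cn/s^2}$. If $C_\lambda\ge\tau(C+1)$, the second bound in (7) therefore fails with probability at most $e^{-n/s^2}$.

So a fixed pair $I,J$ satisfies (7) with probability at least
$$e^{-n/(2s^2)}-e^{-n/s^2}\ge\tfrac12N^{-1/2}.$$
The set $U$ contains at least $N^{2/3}$ disjoint pairs $I,J$, and their orbits are independent. One of them satisfies (7) with probability tending to one. ∎

### 7.3 Proof of Theorem 1

Fix a case covered by Lemma 7, and let $n=\lfloor K_1H(D_*)\rfloor$. Put $R=eN^2/D_*\ge e$. If $K_1$ is small, then $n\le K_1N^2\le d^2/100$ and
$$\frac{d^2}n\ge\frac{\kappa R}{K_1\ln R}\ge\sqrt R .$$
On the event (7), the residual $\rho_t=g(\xi(t))$ thus satisfies
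$$\|\rho\|_\infty\le\varepsilon,\qquad\frac{\|\rho\|_2^2}{\ln(d^2/n)}\le2C_\lambda K_1 .$$

The residual is independent of the nodes of $V$. By Proposition 4 and Markov's inequality, outside a further probability $\lambda/3+o(1)$,
$$\|Q_\rho\|_{\mathcal L}\le\frac C\lambda\big(\varepsilon+\sqrt{C_\lambda K_1}\big).$$
Choose $\varepsilon$ and $K_1$ so that this is at most $\gamma/3$. Then $g_1=g-Q_\rho$ vanishes at $\xi(0),\dots,\xi(n-1)$. It satisfies $\Gamma(g_1)\ge2\gamma/3$ and $\|g_1\|_{\mathcal L}\le C$.

We now pass to the coupled orbit. Apply Proposition 4 to the unit vectors $e_t\in\mathbb R^n$. Outside probability $C/N$, we have both (4) and $\sum_t\|Q_{e_t}\|_{\mathcal L}\le N^3$. By (3), $|g_1(x(u))|\le CN^{-10}$, and the matrix $(Q_{e_t}(x(u)))_{u,t}$ is within $CN^{-7}$ of the identity in the $\ell_\infty$ operator norm. So some combination of the $Q_{e_t}$, of $\mathcal L$-norm at most $CN^{-7}$, agrees with $g_1$ at $x(0),\dots,x(n-1)$.

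Subtracting it leaves a polynomial that vanishes on the data and has gain at least $\gamma/3$. It also vanishes on every shorter time series. The total exceptional probability is less than $\lambda$ for large $N$. By (6), cases (a), (b) and (c) prove item 2.

The same argument proves item 1 whenever $D=D_*$ for a case covered by Lemma 7. What remains is $D=s$, and $D=s^2$ with $s<s_0$. There Proposition 2 gives $n_0\ge\kappa s\ln N$, which suffices after decreasing $K_1$.

For item 3, apply items 1 and 2 to the uncoupled network formed by $\lceil N/2\rceil$ autonomous nodes. Its library is contained in $\mathcal L$, so its kernel vectors extend by zero to kernel vectors of $\Phi$. Halving $N$ changes $H(D)$ and $H(D_0)$ by bounded factors. ∎

## 8. The lower bounds are attained

**Theorem 2.** *Assume (i)–(iv) and let the library be noncritical. There is $K_2$, depending only on $P_1,\dots,P_r$, such that $\mathbb P(n_0\le K_2H(D))\to1$ as $N\to\infty$, uniformly in $2\le s\le N$.*

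The proof has two steps. An algebraic step shows that recovery holds if every polynomial that vanishes on the data has well-spread centered coefficients. A probabilistic step verifies this condition.

### 8.1 Spread kernel vectors imply recovery

In the next lemma, the numbers $b_p$ that define the centered library and $\beta_1,\beta_2,\beta_3$ may be arbitrary. So may the data.

**Lemma 8.** *Make any one of the choices $D_*=s$ if $\beta_1<1$, $D_*=s^2$ if $\beta_2<1$, $D_*=sN$ if $\beta_3<1$, or $D_*=N^2$. If $|b_r|\ge1$, add $N$ to $D_*$. There is $C_*$, depending only on the $b_p$, with the following property. Suppose that every $g\in\operatorname{span}\mathcal L$ that vanishes on the data has centered coefficients satisfying*
$$\|w\|_1\ge C_*\sqrt{D_*}\,\|w\|_2 . \tag{9}$$
*Then every $s$-sparse $c$ is the unique minimizer of (2).*

*Proof.* Let $v\in\ker\Phi$ be nonzero, and let $g$ be its polynomial. Let $|S|\le s$, and let $\sigma$ be the signs of $v$ on $S$. We construct a linear functional $\ell$ on $\operatorname{span}\mathcal L$ such that
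$$\ell=\sigma\text{ on }S,\qquad|\ell|\le\theta\text{ on }\mathcal L\setminus S,\qquad\sum_{\psi\text{ centered}}\ell(\psi)^2\le CD_*, \tag{10}$$
where $\theta<1$ depends only on the $b_p$.

For $p<r$, let $\bar u_p=b_p$ for the first two choices of $D_*$. For the third, let $(\bar u_p)_{p<r}$ attain $\beta_3$. For the fourth, let $\bar u_p=0$. Put $\bar u_r=b_r$ if $|b_r|<1$, and $\bar u_r=0$ otherwise. Let $\theta$ be the larger of $|\bar u_r|$ and, respectively, $\beta_1$, $\beta_2$, $\beta_3$ or $0$.

Set $\ell=\sigma$ on $S$. If $1\notin S$, set $\ell(1)=0$, and in either case write $u_0=\ell(1)$. If $P_p(x_j)\notin S$, give it the value $u_0\bar u_p$, and in either case write $u_{jp}=\ell(P_p(x_j))$. For a pair term $P_p(x_j)P_q(x_l)\notin S$, consider
$$\chi=b_qu_{jp}+b_pu_{lq}-b_pb_qu_0 .$$
If $|\chi|\le\theta$, give the term the value $\chi$, which makes $\ell(y_{jp}y_{lq})=0$. Otherwise give it the value $0$ and call it *exceptional*. The first two conditions in (10) now hold.

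There are $O(D_*)$ exceptional terms:

- For the first choice, $|\chi|\le\beta_1$, so there are none.
- For the second, if $P_p(x_j)\notin S$ then $\chi=b_pu_{lq}$ and $|\chi|\le\beta_2$. By symmetry, both factors of an exceptional term lie in $S$. There are at most $s^2$ such terms.
- For the third, $|\chi|\le\beta_3$ if neither factor lies in $S$. There are at most $rsN$ exceptional terms.
- For the fourth, there are at most $m$.

At most $s$ pair terms lie in $S$. The values $\ell(y_{jp})=u_{jp}-b_pu_0$ vanish outside $S$ if $\bar u=b$; otherwise $D_*\ge N$, and there are only $rN$ of them. So $\ell$ is nonzero on $O(D_*)$ centered functions and is bounded on all of them. This proves (10).

By (10), Cauchy–Schwarz, (9) and $\|w\|_1\le C\|v\|_1$,
$$\|v_S\|_1-\theta\|v_{S^c}\|_1\le\ell(g)\le C\sqrt{D_*}\,\|w\|_2\le\frac C{C_*}\|v\|_1 .$$
If $C/C_*\le(1-\theta)/3$, this forces $\|v_S\|_1<\|v_{S^c}\|_1$. Proposition 1 completes the proof. ∎

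### 8.2 Kernel vectors are spread

Let $\Psi$ be the matrix of the centered library at $\xi(0),\dots,\xi(n-1)$. The next lemma combines the small-ball method [LM17], in a conditional form as in [SMT+18], with random rounding [Liv21]. It holds for any number of nodes.

**Lemma 9.** *Let $1\le K\le m$ and $n\ge CK\ln(em/K)$. With probability at least $1-e^{-\kappa n}$,*
$$\|\Psi w\|_2\ge\kappa\sqrt n\,\|w\|_2\qquad\text{whenever }\|w\|_1\le\sqrt K\|w\|_2 .$$

*Proof.* First fix $w\neq0$, with polynomial $g$. Lemmas 1.2 and 2 and the Paley–Zygmund inequality give
$$\mathbb P\big(|g(\xi(t))|\ge\kappa\|w\|_2\mid\mathcal F_{t+\tau}\big)\ge\kappa .$$
The number of multiples of $\tau$ in $[0,n)$ at which this event occurs therefore dominates a binomial variable with $\lceil n/\tau\rceil$ trials. So there is $\kappa_1>0$ such that
$$\mathbb P\big(\|\Psi w\|_2<\kappa_1\sqrt n\,\|w\|_2\big)\le e^{-\kappa_1n}. \tag{11}$$

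Let $\varepsilon\le1/16$ be a small constant and $\eta=\varepsilon/\sqrt K$. Let $\mathcal N$ be the set of points of $\eta\mathbb Z^m$ with $\ell_1$ norm at most $4\sqrt K$. With $L=\lceil4K/\varepsilon\rceil$,
$$|\mathcal N|\le\binom{2m+L}L\le\exp\big(CK\ln(em/K)\big).$$
If the constant in the hypothesis on $n$ is large, then outside probability $e^{-\kappa_1n/2}$ the event in (11) occurs for no point of $\mathcal N$.

Now fix such an orbit, and let $\|w\|_2=1$ and $\|w\|_1\le\sqrt K$. Round the coordinates of $w$ independently and without bias to adjacent points of $\eta\mathbb Z$, obtaining $w'$. Then $\mathbb E|w'_\psi|=|w_\psi|$ and $\operatorname{Var}w'_\psi\le\eta|w_\psi|$. The entries of $\Psi$ are bounded, so
$$\mathbb E\|w'\|_1\le\sqrt K,\qquad\mathbb E\|w-w'\|_2^2\le\varepsilon,\qquad\mathbb E\|\Psi(w-w')\|_2^2\le C\varepsilon n .$$
By Markov's inequality, some outcome exceeds none of these bounds by more than a factor of four. It lies in $\mathcal N$ and has $\|w'\|_2\ge\frac12$. Hence $\|\Psi w\|_2\ge(\kappa_1/2-2\sqrt{C\varepsilon})\sqrt n$, which proves the lemma for small $\varepsilon$. ∎

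*Proof of Theorem 2.* Choose $D_*$ in Lemma 8 according to the regime, so that $D\le D_*\le2D$. Let $K=\min\{C_*^2D_*,m\}$, with $C_*\ge1$, and take the least $n$ allowed by Lemma 9. Then $n\to\infty$, and $n\le K_2H(D)\le N^3$ for large $N$.

Assume (4) and the conclusion of Lemma 9. Let $\tilde\Psi$ be the centered matrix along $x(t)$. For $w\ne0$ with $\|w\|_1\le\sqrt K\|w\|_2$,
$$\|\tilde\Psi w\|_2\ge\big(\kappa-CN^{-10}\sqrt m\big)\sqrt n\,\|w\|_2>0. \tag{12}$$
If $K=m$, this shows that the kernel is trivial. Otherwise it shows that every kernel vector satisfies (9). In both cases Lemma 8 gives $n_0\le n$. ∎

**Remark 2 (False links).** Suppose that node $i$ has at most $s$ neighbors and that (i)–(iv) hold. Apply Lemma 9 and (12) to the library of $i$ and its neighbors, with $K$ equal to its cardinality. For $Cs^2\le n\le N^3$, these columns of $\Phi$ are independent outside probability $e^{-\kappa n}+C/N$. So when the equation of node $i$ is missed at such a length, every minimizer involves a node that is not a neighbor.

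### 8.3 BP inherits the guarantee of EBP

Let $\Phi_\nu$ be the matrix of $\mathcal L_\nu$ on the data, divided by $\sqrt n$. Its restricted isometry constant $\delta_K$ is the least $\delta$ such that $\big|\|\Phi_\nu w\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all $K$-sparse $w$.

**Theorem 3.** *Let $\nu=\nu_1^N$, where $\nu_1$ is a probability measure with a density supported in $[-1,1]$. There is $K_3=K_3(\nu_1,r)$ such that the following holds for arbitrary data. If $\delta_K\le\frac12$ for an integer $K\ge K_3s^2$, then every $s$-sparse $c$ is the unique minimizer of (2) in the monomial library.*

*Proof.* Let $\hat w\in\ker\Phi_\nu$. Split it into blocks $\hat w^0,\hat w^1,\dots$ of $K$ entries, in order of decreasing modulus. Then $\sum_{i\ge1}\|\hat w^i\|_2\le\|\hat w\|_1/\sqrt K$. Since $\Phi_\nu\hat w^0=-\sum_{i\ge1}\Phi_\nu\hat w^i$, we also have $\|\hat w^0\|_2\le\sqrt3\sum_{i\ge1}\|\hat w^i\|_2$. Hence
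$$\|\hat w\|_2\le3\|\hat w\|_1/\sqrt K .$$

Center the monomials with $b_p=\int x^pd\nu_1$. All these numbers have modulus less than one, so Lemma 8 applies with $D_*=s^2$. The change of basis between this centered library and $\mathcal L_\nu$ is block diagonal, with one fixed block for each node and one for each pair of nodes. It therefore preserves the $\ell_1$ and $\ell_2$ norms up to constants independent of $N$. So (9) holds when $K_3$ is large. ∎

## 9. Conclusions

For logistic networks with polynomially small coupling, we found the order of the minimum length of time series for every noncritical library of the form (i). It depends on the library only through the means of the one-variable basis functions. In this model the guarantee of EBP improves to $s\ln N$, and no further, and it tolerates a fixed error in the reference measure. Once the bias $|b_1|$ exceeds $\sqrt2-1$, the quadratic dependence on $s$ is unavoidable. Larger biases remove the logarithmic dependence on $N$ and finally all benefit of sparsity. In the worst case, centering the basis functions reduces the length from order $N^2$ to order $s\ln N$.

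The lower bounds hold at any coupling strength when half of the nodes are autonomous. We have not proved matching bounds when all nodes are coupled with a strength independent of $N$. The critical values of the biases and the effect of measurement noise also remain open.

## References

[FMJ26] Y. Feng, N. M. Mangan and M. Jayadharan. Ill-conditioning in dictionary-based dynamic-equation learning: a systems biology case study. arXiv:2603.11330, 2026.

[FPRU10] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26, 2010.

[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[HSTW18] L. S. T. Ho, H. Schaeffer, G. Tran and R. Ward. Recovery guarantees for polynomial approximation from dependent data with outliers. arXiv:1811.10115, 2018.

[HZ14] N. Hao and H. H. Zhang. A note on high dimensional linear regression with interactions. arXiv:1412.7138, 2014.

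[KG11] V. Kekatos and G. B. Giannakis. Sparse Volterra and polynomial regression models: recoverability and estimation. *IEEE Trans. Signal Process.* 59, 2011.

[KKMR21] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

[Liv21] G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145, 2021.

[LM17] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19, 2017.

[NRP21] M. Novaes, E. Roque dos Santos and T. Pereira. Recovering sparse networks: basis adaptation and stability under extensions. *Physica D* 424:132895, 2021.

[PRS23] T. Pereira, E. Roque dos Santos and S. van Strien. Robust reconstruction of sparse network dynamics. arXiv:2308.06433, 2023.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

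[SMT+18] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *Proc. COLT*, 2018.

[STW18] H. Schaeffer, G. Tran and R. Ward. Extracting sparse high-dimensional dynamics from limited data. *SIAM J. Appl. Math.* 78, 2018.

[vdG18] S. van de Geer. On tight bounds for the Lasso. *J. Mach. Learn. Res.* 19, 2018.

[Ver20] R. Vershynin. Concentration inequalities for random tensors. *Bernoulli* 26, 2020.

[Woj10] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10, 2010.

[Zyg59] A. Zygmund. *Trigonometric Series*, 2nd edition. Cambridge University Press, 1959.
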